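\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb,dsfont,booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{assumption}[theo]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ncl}{N_{\mathrm{cl}}}
\newcommand{\Nest}{N_{\mathrm{est}}}

\title{Classifying SDE paths is as hard as estimating their law,\\ up to a sharp logarithm}
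\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A plug-in rule turns estimators of two class-conditional laws into a classifier whose excess risk is at most the estimation error. We prove a converse that needs no smoothness, convexity or entropy condition. Take any family of densities whose mass above the level $B$ is at most $\eps$. If $N$ observations per class suffice to classify any two of its members with excess risk $\eps$, then $O(N\log(B/\eps))$ observations suffice to estimate any member with $L^1$ error $19\eps$. For paths of elliptic stochastic differential equations (SDEs) with drifts of linear growth, plug-in rules are therefore minimax up to a logarithmic factor in the sample size, for every class of drifts, every dimension and every observation scheme. For continuously observed paths whose drifts differ on a compact set, we find the exact order of the worst-case factor. It is $1$ on the line, $\log\log(1/\eps)$ in the plane and $\log(1/\eps)$ in higher dimensions. On the line, classification is thus equivalent to drift estimation, up to constants, for every such class.
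\end{abstract}

\section{Introduction}
\label{sec:intro}

Trajectories recorded in biology, physics or finance are often modelled by stochastic differential equations, and a basic task is to decide which of two dynamics produced a given trajectory. One considers a pair $(X,Y)$ in which the label $Y\in\{0,1\}$ selects the drift of the diffusion $X$. From labelled paths, one builds a rule $\widehat g$ and measures its excess risk
\begin{equation*}
\P(\widehat g(X)\neq Y)-\P(g^*(X)\neq Y)
\end{equation*}
over the Bayes classifier $g^*$. The standard method estimates the model of each class and inserts the estimates into $g^*$. This could be wasteful, because a classifier only needs the sign of the difference of two densities. Minimax lower bounds have ruled out such waste for particular smoothness classes, each with its own construction. This paper determines how large the waste can be over all classes.

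\paragraph*{Related works.}

The classification of diffusion paths was initiated by \cite{cadre2013} and developed by \cite{denis2020}, \cite{denis2024} and \cite{denis2025}. Multidimensional diffusions are treated by \cite{zhao2026}. Faster rates under separation or low-noise conditions, which we do not impose, are studied by \cite{gadat2020}, \cite{ella2026} and \cite{meng2026}.

Our starting point is \cite{ella2025}. For scalar diffusions with $\beta$-H\"older drifts, that paper states the lower bound $N^{-\beta/(2\beta+1)}$. Its upper bounds match it for compactly supported drifts, and up to a factor $\exp(c\sqrt{\log N})$ in the other cases considered. It proposes to deduce the lower bound for classification from a lower bound for drift estimation. We owe this idea to it, but we do not use its argument. That argument identifies the event that the regression function is badly estimated with the event that the classifier makes a costly error, and only one inclusion holds in general.

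The comparison of classification with estimation is older. For a fixed distribution, the excess risk of a consistent plug-in rule is negligible compared with its $L^2$ error \citep[Theorem~6.5]{devroye1996}. In the minimax sense, \cite{marron1983} related the two problems for smooth densities. \cite{yang1999} showed that classification and regression have the same rate under a sufficient condition on the class, which the usual smoothness balls satisfy. In the other direction, well-separated laws can be told apart with far fewer observations than are needed to estimate them \citep{gerber2024}. We know of no earlier converse to the plug-in inequality that holds for arbitrary families.

Several tools are borrowed. The supermartingale formed by Bhattacharyya coefficients is familiar from \cite{kakutani1948} and \cite{arikan2009}. Conditioning on auxiliary observations resembles the pinning argument of \cite{montanari2008}. The passage from local packing numbers to an estimator is the method of \cite{lecam1973} and \cite{birge1983}.

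\paragraph*{Main contributions.}

Let $\cE_N$ be the minimax excess risk and $\cT_N$ the minimax $L^1$ risk for estimating the law of one class. The plug-in inequality reads $\cE_N\le\cT_N$.

\begin{enumerate}
\item For every family of densities and all $N,m,B$, we prove
\begin{equation*}
\cT_{mN}\le 16\,\cE_N+Be^{-m/6}+2\omega(B),
\end{equation*}
where $\omega(B)$ bounds the mass of the densities above the level $B$ (Theorem~\ref{thm:general}). Every lower bound for estimation thus yields a lower bound for classification.
\item For diffusions with drifts of linear growth, this gives $\cT_{mN}\le16\,\cE_N+Ce^{-cm}$. The class of drifts is arbitrary, and the paths may be observed continuously, discretely, partially or with noise (Theorem~\ref{thm:sde}).
\item For scalar diffusions whose drifts differ on a compact set, we remove the logarithm. For every class of drifts, classification and $L^2$ drift estimation are equally hard up to constants (Theorem~\ref{thm:scalar}).
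\item In every dimension, we find the order of the largest advantage that classification can have over estimation. It is the logarithm of the Green function of Brownian motion (Theorem~\ref{thm:dim} and Table~\ref{tab:rates}).
\end{enumerate}

\paragraph*{Outline of the paper.}

Section~\ref{sec:setting} describes the model. Section~\ref{sec:results} states the results and Section~\ref{sec:conclusion} discusses their limits. Section~\ref{sec:proofs} contains the proofs, with three technical lemmas deferred to the appendix.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & \textbf{Lower bound} & \textbf{Upper bound}\\
\midrule
Any family with $\omega(B)\le\eps$ & $c_\eps\log B$ & $\lceil 6\log(B/\eps)\rceil$\\
\midrule
Drifts of linear growth, any scheme & $c\log(1/\eps)$ if $d\ge3$ & $C\log(1/\eps)$\\
\midrule
Drifts differing on a compact set, $d=1$ & $c$ & $C$\\
Drifts differing on a compact set, $d=2$ & $c\log\log(1/\eps)$ & $C\log\log(1/\eps)$\\
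Drifts differing on a compact set, $d\ge3$ & $c\log(1/\eps)$ & $C\log(1/\eps)$\\
\bottomrule
\end{tabular}
\caption{\small\textit{Largest possible ratio, for small $\eps$, between the sample size needed to estimate with error $19\eps$ and the sample size needed to classify with excess risk $\eps$. In the last three rows the paths are observed continuously.}}
\label{tab:rates}
\end{table}

\section{Statistical setting}
\label{sec:setting}

Let $(\cX,\mu)$ be a probability space and let $\cP$ be a nonempty set of probability densities with respect to $\mu$. The label $Y$ is uniform on $\{0,1\}$. Given $Y=i$, the feature has an unknown density $p_i\in\cP$. The learning sample $\mathcal D_N$ consists of $N$ independent features from each class.

Our main example is generated by the equation
\begin{equation}\label{eq:sde}
dX_t=b_Y(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad t\in[0,1],\qquad X_0=0,
\end{equation}
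in $\R^d$, where $W$ is a Brownian motion independent of $Y$. The unknown drifts $b_0,b_1$ belong to a class $\cB$.

\subsection{Notation and definitions}

We write $\|\cdot\|_1$ for the norm of $L^1(\mu)$, $\mathrm{KL}$ for the Kullback--Leibler divergence, and $\chi^2(p,p')=\int(p-p')^2/p'\,d\mu$. We set
\begin{equation*}
\omega(B):=\sup_{p\in\cP}\int(p-B)_+\,d\mu .
\end{equation*}
The family $\cP$ is uniformly integrable if and only if $\omega(B)\to0$ as $B\to\infty$. For $r>0$, put
\begin{equation*}
G(r):=\begin{cases}1,&d=1,\\ 1+\log_+(1/r),&d=2,\\ \max(1,r^{2-d}),&d\ge3.\end{cases}
\end{equation*}
On bounded sets, this is the order of the Green function of Brownian motion run for unit time. For $h:\R^d\to\R^d$, we define
\begin{equation*}
\|h\|^2:=\int|h(y)|^2G(|y|)\,dy,\qquad w(h):=\sup_{x\in\R^d}\int|h(y)|^2G(|x-y|)\,dy .
\end{equation*}
When $d=1$, $\|\cdot\|$ is the usual $L^2$ norm. The notation $u\asymp u'$ means that $u/u'$ lies between two positive constants.

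\subsection{Assumptions}

The assumptions below concern only the diffusion model. Fix $L\ge1$ and let $K=\{x\in\R^d:|x|\le L\}$.

\begin{assumption}\label{ass:sigma}
The function $\sigma:\R^d\to\R^{d\times d}$ is $L$-Lipschitz, and the eigenvalues of $a=\sigma\sigma^\top$ lie in $[L^{-1},L]$.
\end{assumption}

\begin{assumption}\label{ass:growth}
Every $b\in\cB$ is measurable and satisfies $|b(x)|\le 2L(1+|x|)$.
\end{assumption}

The sharpest results use the following stronger condition. It allows a common unbounded component.

\begin{assumption}\label{ass:compact}
There is an $L$-Lipschitz function $\psi$ with $|\psi(0)|\le L$ such that every $b\in\cB$ is measurable and satisfies $|b-\psi|\le L\one_K$.
\end{assumption}

Let $\Q$ be the law of the driftless equation. Under Assumptions~\ref{ass:sigma} and \ref{ass:growth}, the equation with drift $b$ has a unique law $\P_b$, and Girsanov's theorem \citep[Sections 3.5 and 5.3]{karatzas1991} gives
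\begin{equation*}
\frac{d\P_b}{d\Q}=e^{F_b},\qquad F_b:=\int_0^1\langle a^{-1}b(X_t),dX_t\rangle-\frac12\int_0^1\langle a^{-1}b,b\rangle(X_t)\,dt .
\end{equation*}
An \emph{observation scheme} is a fixed Markov kernel from the path space to $\cX$. Examples are the whole path, its values on a grid of any mesh, some of its coordinates, and noisy versions of these. We take for $\mu$ the image of $\Q$ under the scheme. We write $p_b$ for the density of the image of $\P_b$, and $\cP=\{p_b:b\in\cB\}$. Under continuous observation, $\mu=\Q$ and $p_b=e^{F_b}$.

\subsection{Bayes classifier}

The risk $\cR(g)$ of a classifier $g:\cX\to\{0,1\}$ is its probability of error. It is minimized by $g^*=\one_{p_1\ge p_0}$, and
\begin{equation}\label{eq:excess}
\cR(g)-\cR(g^*)=\frac12\int\big[(p_1-p_0)_+\one_{g=0}+(p_0-p_1)_+\one_{g=1}\big]\,d\mu .
\end{equation}
The minimax excess risk is
\begin{equation*}
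\cE_N:=\inf_{\widehat g}\ \sup_{p_0,p_1\in\cP}\E\big[\cR(\widehat g)-\cR(g^*)\big],
\end{equation*}
where $\widehat g$ ranges over all possibly randomized classifiers built from $\mathcal D_N$.

Our lower bounds on $\cE_N$ persist when the sample consists of $N$ labelled pairs with unknown class proportions. Indeed, for equal proportions such a sample can be simulated from $\mathcal D_N$. They also persist when $\sigma$ is unknown, since they hold for each fixed $\sigma$.

\subsection{The plug-in classifier}

The minimax risk for estimating one density from $N$ observations is
\begin{equation*}
\cT_N:=\inf_{\widehat p}\ \sup_{p\in\cP}\E\|\widehat p-p\|_1,
\end{equation*}
where $\widehat p:\cX^N\times\cX\to[0,\infty)$ is measurable. Applying an estimator to each class gives the plug-in classifier $\one_{\widehat p_1\ge\widehat p_0}$. Wherever it differs from $g^*$, we have $|p_1-p_0|\le|\widehat p_1-p_1|+|\widehat p_0-p_0|$. Hence \eqref{eq:excess} gives the plug-in inequality
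\begin{equation}\label{eq:plugin}
\cE_N\le\cT_N .
\end{equation}
Both sequences are nonincreasing. The corresponding sample complexities are
\begin{equation*}
\Ncl(\eps):=\inf\{N\ge1:\cE_N\le\eps\},\qquad \Nest(\eps):=\inf\{N\ge1:\cT_N\le\eps\},
\end{equation*}
and \eqref{eq:plugin} says that $\Ncl(\eps)\le\Nest(\eps)$.

\section{Minimax equivalence of classification and estimation}
\label{sec:results}

Section~\ref{subsec:general} reverses \eqref{eq:plugin} for an arbitrary family, and Section~\ref{subsec:sde} applies this to diffusions. Sections~\ref{subsec:scalar} and \ref{subsec:dim} give the exact loss in each dimension.

\subsection{A converse to the plug-in inequality}
\label{subsec:general}

\begin{theo}\label{thm:general}
For every family $\cP$, all integers $N,m\ge1$ and all $B>0$,
\begin{equation*}
\cT_{mN}\le16\,\cE_N+Be^{-m/6}+2\omega(B).
\end{equation*}
In particular, if $\eps\in(0,1)$, $B\ge1$ and $\omega(B)\le\eps$, then
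\begin{equation*}
\Nest(19\eps)\le\big\lceil6\log(B/\eps)\big\rceil\,\Ncl(\eps).
\end{equation*}
\end{theo}

Thus a uniformly integrable family admits a uniformly consistent classifier if and only if it can be estimated uniformly in total variation.

The proof does not construct a hypercube of alternatives, and a general family need not contain one. It starts from a prior under which estimation is hard, reveals some batches of $N$ observations, and draws the two classes independently from the resulting posterior. If classification is easy under each of these posteriors, then each new batch must remove a fixed fraction of the remaining uncertainty. This can go on for only $O(\log(B/\eps))$ batches.

Both parts of the logarithm are needed. The term $\log(1/\eps)$ is forced by the examples in Theorem~\ref{thm:dim}, and the term $\log B$ by the next result.

\begin{prop}\label{prop:B}
Fix $\eps\in(0,1/100)$. There is $c_\eps>0$ such that, for arbitrarily large $B$, some family satisfies $\omega(B)\le\eps$, $\Ncl(\eps)=1$ and $\Nest(19\eps)\ge c_\eps\log B$.
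\end{prop}

\subsection{Case of diffusion models with drifts of linear growth}
\label{subsec:sde}

\begin{theo}\label{thm:sde}
Under Assumptions~\ref{ass:sigma} and \ref{ass:growth}, there are constants $C,c>0$, depending only on $d$ and $L$, such that for every observation scheme and all $N,m\ge1$,
\begin{equation*}
\cE_N\le\cT_N\qquad\text{and}\qquad\cT_{mN}\le16\,\cE_N+Ce^{-cm}.
\end{equation*}
Consequently, for every $\gamma\ge0$, $\cE_N=N^{-\gamma+o(1)}$ if and only if $\cT_N=N^{-\gamma+o(1)}$.
\end{theo}

Whatever worst-case excess risk a procedure achieves with $N$ paths per class, a plug-in rule achieves it with $O(N\log N)$ paths, up to a constant factor and an additive term $1/N$. This holds on the whole space. The difference $b_1-b_0$ may be unbounded, and no relation between $N$ and the time step is required.

\subsection{Case of scalar diffusion models}
\label{subsec:scalar}

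From now on the paths are observed continuously. The minimax risk for estimating the drift from $N$ paths is
\begin{equation*}
\cM_N:=\inf_{\widehat b}\ \sup_{b\in\cB}\E\|\widehat b-b\| .
\end{equation*}

\begin{theo}\label{thm:scalar}
Let $d=1$. Under Assumptions~\ref{ass:sigma} and \ref{ass:compact}, there are constants $C,c>0$ and an integer $\kappa$, depending only on $L$, such that for all $N\ge1$,
\begin{equation*}
c\,\cM_{\kappa N}\le\cE_N\le\cT_N\le C\cM_N .
\end{equation*}
\end{theo}

This establishes the principle proposed in \cite{ella2025} for every such class of drifts, and against all classifiers. In particular, $\cE_N\asymp\cM_N$ as soon as $\cM_{2N}\asymp\cM_N$.

For example, suppose that the $L^2$ metric entropy of $\cB$ at scale $\delta$ is of order $\delta^{-1/\beta}$ for some $\beta>0$. By Lemma~\ref{lm:metric} below, the Kullback--Leibler divergence and the squared Hellinger distance between path laws are both of order $\|b-b'\|^2$. The results of \cite{yangbarron1999} then give $\cM_N\asymp N^{-\beta/(2\beta+1)}$, and so $\cE_N\asymp N^{-\beta/(2\beta+1)}$. Besides H\"older balls, this covers the bounded functions $b-\psi$ that are monotone on $K$, and those that are unimodal on $K$. The rate is $N^{-1/3}$ in both cases.

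\subsection{The exact advantage of classification in every dimension}
\label{subsec:dim}

Set $\ell_d(\eps):=1+\log G(\eps)$. As $\eps\to0$,
\begin{equation*}
\ell_1(\eps)=1,\qquad \ell_2(\eps)\asymp\log\log(1/\eps),\qquad \ell_d(\eps)\asymp\log(1/\eps)\quad(d\ge3).
\end{equation*}

\begin{theo}\label{thm:dim}
\emph{(i)} Under Assumptions~\ref{ass:sigma} and \ref{ass:compact}, there is a constant $C$, depending only on $d$ and $L$, such that for all $\eps\in(0,1)$,
\begin{equation*}
\Nest(19\eps)\le C\,\ell_d(\eps)\,\Ncl(\eps).
\end{equation*}
\emph{(ii)} Let $d\ge2$, $\sigma=I_d$ and $A\ge1$. There is $c>0$, depending only on $d$ and $A$, with the following property. For every sufficiently small $\eps$, some finite class of $1$-Lipschitz drifts supported in the unit ball satisfies $\Ncl(\eps)<\infty$ and
\begin{equation*}
\Nest(A\eps)\ge c\,\ell_d(\eps)\,\Ncl(\eps).
\end{equation*}
\end{theo}

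In the examples of (ii), the drift is a small bump at one of $J$ locations. An estimator must locate the bump, which costs a factor $\log J$ for multiple testing. A classifier only has to test the location that the new path visits. It saves this factor as long as a path rarely visits two locations, and the Green function decides how large $J$ can then be. On the line, a path visits every point between its extremes, and nothing is saved.

The same examples show that the first inequality of Theorem~\ref{thm:scalar} fails for $d\ge2$. In general, the estimation problem that governs classification is that of the law of the path, rather than that of the drift.

\section{Conclusion}
\label{sec:conclusion}

When the two classes range over the same family, classification is never easier than estimation by more than a logarithmic factor in the sample size. Minimax exponents for the classification of SDE paths can therefore be read off from those for the estimation of their law. For continuously observed paths whose drifts differ on a compact set, the order of the worst factor is determined in every dimension.

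The results concern the worst case over all pairs of classes. They do not conflict with the faster rates available under separation or low-noise conditions. They are also purely statistical, since the estimators in the proofs are not efficient algorithms. One question left open is whether the factor remains bounded on the line when the drifts differ on an unbounded set. There, Theorem~\ref{thm:sde} gives $\log(1/\eps)$.

\section{Proofs}
\label{sec:proofs}

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $d$ and $L$. Numbered constants keep their values, while the others may vary between occurrences. We use two standard inequalities \citep[Chapter~2]{tsybakov2009}.

\emph{Fano's inequality.} Let an index be uniform over $J\ge2$ laws whose pairwise divergences $\mathrm{KL}$ are at most $D$. Then any guess of the index from $n$ observations is wrong with probability at least $1-(nD+\log2)/\log J$. If the corresponding parameters are $2s$-separated, the minimax estimation risk is at least $s$ times this quantity.

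\emph{The Bretagnolle--Huber inequality.} For probability measures $Q$ and $Q'$, we have $\int\min(dQ,dQ')\ge\frac12e^{-\mathrm{KL}(Q,Q')}$.

\subsection{Proof of Theorem~\ref{thm:general}}

A \emph{prior} is a finitely supported probability measure $\pi$ on $\cP$. Draw $p$ from $\pi$, then $n$ observations with density $p$. Draw $\widetilde p$ from the posterior, independently of $p$ given the observations. Define
\begin{equation*}
V_n(\pi):=\E\|p-\widetilde p\|_1 .
\end{equation*}
The following form of the minimax theorem is proved in the appendix.

\begin{lemme}\label{lm:minimax}
For every $n\ge1$, $\cT_n\le\sup_\pi V_n(\pi)$.
\end{lemme}

We describe a density by the region under its graph. For $z=(x,t)\in\cX\times(0,\infty)$, write $dz=\mu(dx)\,dt$ and
\begin{equation*}
q_\pi(z):=\pi\{p:p(x)>t\},\qquad v_\pi(z):=q_\pi(z)\big(1-q_\pi(z)\big).
\end{equation*}
Fix $N$, and let $\pi'$ be the random posterior after $N$ observations. Then $\E q_{\pi'}=q_\pi$. Put
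\begin{equation*}
\rho_\pi(z):=\frac{\E\sqrt{v_{\pi'}(z)}}{\sqrt{v_\pi(z)}},
\end{equation*}
with $\rho_\pi(z)=0$ if $v_\pi(z)=0$. The next lemma is the only step of the proof that involves classification.

\begin{lemme}\label{lm:onestep}
For every prior $\pi$, $\int\rho_\pi^4\,v_\pi\,dz\le4\cE_N$.
\end{lemme}

\begin{proof}
Draw $p_0$ and $p_1$ independently from $\pi$, and then draw $\mathcal D_N$. Let $q^i(z)$ be the posterior probability that $p_i(x)>t$. The variables $q^0(z)$ and $q^1(z)$ are independent copies of $q_{\pi'}(z)$. Moreover, $p_0$ and $p_1$ are independent given $\mathcal D_N$. Set
\begin{equation*}
\xi=q^1(1-q^0),\qquad \xi'=q^0(1-q^1).
\end{equation*}
Since $(p_1-p_0)_+(x)=\int_0^\infty\one_{p_1(x)>t}\one_{p_0(x)\le t}\,dt$, we have
\begin{equation*}
\E\big[(p_1-p_0)_+(x)\mid\mathcal D_N\big]=\int_0^\infty\xi(x,t)\,dt .
\end{equation*}
The same identity holds for $(p_0-p_1)_+$ with $\xi'$. By \eqref{eq:excess}, the average excess risk of any classifier $\widehat g$ equals $\frac12\E\int(\xi\one_{\widehat g(x)=0}+\xi'\one_{\widehat g(x)=1})\,dz$. Therefore
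\begin{equation}\label{eq:min}
\cE_N\ge\frac12\int\E\min(\xi,\xi')\,dz .
\end{equation}
By independence, $\E\sqrt{\xi\xi'}=(\E\sqrt{v_{\pi'}})^2=\rho_\pi^2v_\pi$ and $\E(\xi+\xi')=2v_\pi$. The Cauchy--Schwarz inequality gives
\begin{equation*}
\rho_\pi^4v_\pi^2\le\E\min(\xi,\xi')\;\E\max(\xi,\xi')\le2v_\pi\,\E\min(\xi,\xi').
\end{equation*}
Thus $\E\min(\xi,\xi')\ge\rho_\pi^4v_\pi/2$, and \eqref{eq:min} completes the proof.
\end{proof}

\begin{lemme}\label{lm:iterate}
For every prior $\pi$, every $m\ge1$ and every $\lambda\in(0,1)$,
\begin{equation}\label{eq:iterate}
V_{mN}(\pi)\le8\lambda^{-4}\cE_N+\int\min\big(\lambda^m\sqrt{v_\pi},\,2v_\pi\big)\,dz .
\end{equation}
Moreover, for every positive density $p^\circ$,
\begin{equation}\label{eq:local}
V_{mN}(\pi)\le8\lambda^{-4}\cE_N+9\lambda^{m/2}\Big(\int\chi^2(p,p^\circ)\,\pi(dp)\Big)^{1/2}.
\end{equation}
\end{lemme}

\begin{proof}
Split the $mN$ observations into $m$ batches of size $N$. Let $\cF_k$ be generated by the first $k$ batches, and let $\pi_k$ be the posterior given $\cF_k$. Write $v_k=v_{\pi_k}$ and $\rho_k=\rho_{\pi_k}$. Since $|p(x)-\widetilde p(x)|=\int_0^\infty|\one_{p(x)>t}-\one_{\widetilde p(x)>t}|\,dt$, we have
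\begin{equation}\label{eq:V}
V_{mN}(\pi)=2\int\E v_m\,dz .
\end{equation}

Fix $z$. The sequence $q_{\pi_k}$ is a martingale, so $v_k$ is a supermartingale with values in $[0,1/4]$. Given $\cF_k$, the density $p$ and the next batch follow the Bayesian model with prior $\pi_k$. Hence
\begin{equation}\label{eq:rho}
\E\big[\sqrt{v_{k+1}}\mid\cF_k\big]=\rho_k\sqrt{v_k}.
\end{equation}
Put $\Pi_k=\rho_0\cdots\rho_{k-1}$, with $\Pi_0=1$. We split $\E v_m$ according to the size of $\Pi_m$.

\emph{Small product.} Let $U_k=\sqrt{v_k}/\Pi_k$ if $\Pi_k>0$, and $U_k=0$ otherwise. As $\Pi_{k+1}$ is $\cF_k$-measurable, \eqref{eq:rho} shows that $U_k$ is a supermartingale. On $\{\rho_k=0\}$ we have $v_{k+1}=0$ almost surely, and then $v_m=0$. Thus $\sqrt{v_m}=\Pi_mU_m$ almost surely. Using $v_m\le\frac12\sqrt{v_m}$ and $\E v_m\le v_0$, we obtain
\begin{equation}\label{eq:small}
\E\big[v_m\one_{\Pi_m\le\lambda^m}\big]\le\min\Big(\frac12\lambda^m\sqrt{v_0},\,v_0\Big).
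\end{equation}

\emph{Large product.} If $\Pi_m>\lambda^m$, the inequality of arithmetic and geometric means gives $m^{-1}\sum_{k<m}\rho_k^4\ge\lambda^4$. Since $\rho_k$ is $\cF_k$-measurable and $\E[v_m\mid\cF_k]\le v_k$,
\begin{equation*}
\E\big[v_m\one_{\Pi_m>\lambda^m}\big]\le\frac{\lambda^{-4}}m\sum_{k=0}^{m-1}\E[\rho_k^4v_m]\le\frac{\lambda^{-4}}m\sum_{k=0}^{m-1}\E[\rho_k^4v_k].
\end{equation*}
Each realization of $\pi_k$ is a prior. By Lemma~\ref{lm:onestep}, the integral in $z$ of the right-hand side is at most $4\lambda^{-4}\cE_N$. Together with \eqref{eq:V} and \eqref{eq:small}, this proves \eqref{eq:iterate}.

For \eqref{eq:local}, set $s(x)^2=\int(p(x)-p^\circ(x))^2\,\pi(dp)$. Apply Chebyshev's inequality to $q_\pi$ when $t>p^\circ(x)$, and to $1-q_\pi$ when $t<p^\circ(x)$. This gives
\begin{equation*}
v_\pi(x,t)\le\min\Big(1,\frac{s(x)^2}{(t-p^\circ(x))^2}\Big),\qquad\text{so that}\qquad\int_0^\infty v_\pi(x,t)^{3/4}\,dt\le6s(x).
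\end{equation*}
The minimum in \eqref{eq:iterate} is at most the geometric mean $\sqrt2\,\lambda^{m/2}v_\pi^{3/4}$. Finally, $6\sqrt2\le9$, and $\int s\,d\mu\le(\int s^2/p^\circ\,d\mu)^{1/2}$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:general}}]
Take $\lambda=e^{-1/6}$ in \eqref{eq:iterate}, so that $8\lambda^{-4}\le16$. The region $t\le B$ contributes at most $Be^{-m/6}$ to the integral. The region $t>B$ contributes at most
\begin{equation*}
2\int_{\cX}\int_B^\infty q_\pi(x,t)\,dt\,\mu(dx)=2\iint(p-B)_+\,d\mu\,\pi(dp)\le2\omega(B).
\end{equation*}
Lemma~\ref{lm:minimax} gives the first claim. The second follows with $m=\lceil6\log(B/\eps)\rceil$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:B}}

\begin{proof}
We use the familiar gap between testing and estimating a Gaussian mean in high dimension. For $d\ge8$, the Varshamov--Gilbert lemma \citep[Lemma~2.9]{tsybakov2009} provides at least $2^{d/8}$ vectors of $\{0,1\}^d$ at mutual Hamming distance at least $d/8$. Multiply them by $\alpha^{1/2}d^{-1/4}$ and use them as constant drifts, with $\sigma=I_d$. For two distinct drifts, $D=|b_1-b_0|^2$ lies in $[\alpha\sqrt d/8,\alpha\sqrt d]$.

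With one training path per class, assign a new path to the class whose endpoint is closer to its own. The squared distance to the wrong endpoint minus that to the right one has mean $D$ and variance at most $32d+16D$. By Chebyshev's inequality, the probability of error is at most $2048/\alpha^2+128/\alpha$. Choose $\alpha=\alpha(\eps)$ so that this is at most $\eps$. The excess risk vanishes when $b_0=b_1$, so $\Ncl(\eps)=1$.

For distinct drifts, the Bayes risk $\frac12-\frac14\|p_1-p_0\|_1$ is at most $\eps$, so $\|p_1-p_0\|_1\ge1$. Their divergence $\mathrm{KL}$ is at most $\alpha\sqrt d/2$. For large $d$, Fano's inequality gives $\cT_n\ge1/4>19\eps$ whenever $n\le\sqrt d/(20\alpha)$.

Finally, under $\P_b$ the variable $\log p_b$ is normal with mean $|b|^2/2$ and variance $|b|^2\le\alpha\sqrt d$. With $\log B=\alpha\sqrt d$, we get $\omega(B)\le\max_b\P_b(p_b>B)\le e^{-\alpha\sqrt d/8}$. This is at most $\eps$ for large $d$, which proves the claim with $c_\eps=1/(20\alpha^2)$.
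\end{proof}

\subsection{Proof of Theorem~\ref{thm:sde}}

\begin{proof}
The density $p_b$ is the conditional expectation under $\Q$ of $e^{F_b}$ given the observation. By Jensen's inequality, for $u>0$,
\begin{equation*}
\int(p_b-e^u)_+\,d\mu\le\E_{\Q}(e^{F_b}-e^u)_+\le\P_b(F_b>u).
\end{equation*}
Under $\P_b$ we have $F_b=M_1+\frac12\langle M\rangle_1$, where $M_t=\int_0^t\langle\sigma^{-1}b(X_s),dW_s\rangle$. The growth condition and Gronwall's lemma give
\begin{equation*}
\langle M\rangle_1\le C\Big(1+\sup_{t\le1}\Big|\int_0^t\sigma(X_s)\,dW_s\Big|^2\Big).
\end{equation*}
As $\sigma$ is bounded, the exponential inequality for continuous martingales yields $\P_b(\langle M\rangle_1>u)\le Ce^{-cu}$. It also yields $\P_b(M_1>u/2,\ \langle M\rangle_1\le u)\le e^{-u/8}$. Hence $\omega(e^u)\le Ce^{-cu}$.

Theorem~\ref{thm:general} with $B=e^{m/12}$ now gives the stated inequality. For the last assertion, take $m=\lceil(\gamma+1)c^{-1}\log N\rceil$ and use \eqref{eq:plugin} and the monotonicity of $\cT_N$.
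\end{proof}

\subsection{Proof of Theorem~\ref{thm:scalar}}

The proof rests on two lemmas, which also serve for Theorem~\ref{thm:dim}. The first is proved in the appendix.

\begin{lemme}\label{lm:metric}
Let Assumption~\ref{ass:sigma} hold, and let $b,b'$ satisfy the bound of Assumption~\ref{ass:compact} with the same $\psi$. Then $\E_b\int_0^1|h(X_t)|^2dt\asymp\|h\|^2$ for every measurable $h$ vanishing outside $K$. If $\delta=\|b-b'\|>0$, then
\begin{gather*}
\mathrm{KL}(\P_b,\P_{b'})\le\chi^2(p_b,p_{b'})\le C\delta^2,\qquad \int\sqrt{p_bp_{b'}}\,d\mu\le e^{-c_1\delta^2},\\
\frac{c\,\delta^2}{\sqrt{w(b-b')}}\le\|p_b-p_{b'}\|_1\le C\delta .
\end{gather*}
If $d\le2$, then also $\|p_b-p_{b'}\|_1\ge c_0\,\delta/\sqrt{G(\delta)}$.
\end{lemme}

\begin{lemme}\label{lm:pilot}
Let $d\le2$ and let Assumptions~\ref{ass:sigma} and \ref{ass:compact} hold. There is an integer $\kappa$, depending only on $L$, with the following property. If $\eps\in(0,1)$ and $\cE_N\le\eps$, then some estimator $\widehat b$, based on $\kappa N$ paths and taking finitely many values in $\cB$, satisfies
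\begin{equation*}
\sup_{b\in\cB}\E\|\widehat b-b\|^2\le C\,G(\eps)^9\eps^2 .
\end{equation*}
\end{lemme}

\begin{proof}
Put $\Lambda=\sqrt{G(\eps)}\ge1$. Since $G$ is nonincreasing, Lemma~\ref{lm:metric} gives
\begin{equation}\label{eq:tv}
\|p_b-p_{b'}\|_1\ge c_0\Lambda^{-1}\|b-b'\|\qquad\text{whenever }\|b-b'\|\ge\eps .
\end{equation}

\emph{Step 1: local packings are small.} Let $\delta\ge\delta_1:=C_1\Lambda^9\eps$, where $C_1\ge1$ is chosen below. Let $S'\subset\cB$ be finite, with pairwise distances in $[\delta,4\delta]$, and let $\pi$ be uniform on $S'$. Write $b$ for the drawn drift and $\widetilde b$ for a posterior draw after $N$ paths. Apply \eqref{eq:local} with $m=1$, taking for $p^\circ$ the density of any element of $S'$. With \eqref{eq:tv}, this gives
\begin{equation*}
\frac{c_0\delta}{\Lambda}\,\P(\widetilde b\ne b)\le V_N(\pi)\le8\lambda^{-4}\eps+C\lambda^{1/2}\delta .
\end{equation*}
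Take $\lambda=c\Lambda^{-2}$ with $c$ small, and then $C_1$ large, so that each term on the right is at most $c_0\delta/(4\Lambda)$. Then $\P(\widetilde b\ne b)\le1/2$, and Fano's inequality yields
\begin{equation}\label{eq:packing}
\log|S'|\le C(N\delta^2+1).
\end{equation}

\emph{Step 2: a net.} Set $\delta_0=\max(\delta_1,N^{-1/2})$. All balls below are taken in the metric space $(\cB,\|\cdot\|)$. For $\delta\ge\delta_0$, \eqref{eq:packing} shows that a ball of radius $2\delta$ contains at most $e^{CN\delta^2}$ points that are $\delta$-separated. It is therefore covered by that many balls of radius $\delta$. Multiplying these bounds over the radii $2^j\delta_0$ shows that a $\delta_0$-separated set has at most $e^{C_2Nr^2}$ points in any ball of radius $r\ge\delta_0$. Let $S$ be a maximal $\delta_0$-separated subset of $\cB$. It is finite because $\cB$ has finite diameter.

\emph{Step 3: maximum likelihood.} Let $\widehat b$ maximize over $S$ the likelihood of $n=\kappa N$ paths. Given $b\in\cB$, choose $b^\circ\in S$ with $\|b-b^\circ\|\le\delta_0$. Markov's inequality, applied to the square root of the likelihood ratio, gives
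\begin{equation*}
\P_{b^\circ}^{\otimes n}(\widehat b=s)\le e^{-c_1n\|s-b^\circ\|^2},\qquad s\in S .
\end{equation*}
Assume $c_1\kappa\ge8C_2+2$ and let $r\ge\delta_0$. Summing over the shells $2^jr\le\|s-b^\circ\|<2^{j+1}r$ gives
\begin{equation*}
\P_{b^\circ}^{\otimes n}\big(\|\widehat b-b^\circ\|\ge r\big)\le\sum_{j\ge0}e^{(4C_2N-c_1n)4^jr^2}\le2e^{-c_1nr^2/2}.
\end{equation*}
For any event $E$, the Cauchy--Schwarz inequality and Lemma~\ref{lm:metric} give
\begin{equation*}
\P_b^{\otimes n}(E)^2\le(1+C\delta_0^2)^n\,\P_{b^\circ}^{\otimes n}(E).
\end{equation*}
Hence there are constants $c_3,C_3$, independent of $\kappa$, such that
\begin{equation}\label{eq:tail}
\P_b^{\otimes n}\big(\|\widehat b-b\|\ge r\big)\le2e^{-c_3\kappa Nr^2},\qquad r\ge C_3\delta_0 .
\end{equation}
Thus $\E\|\widehat b-b\|^2\le C\delta_0^2$. This proves the lemma when $\delta_0=\delta_1$.

\emph{Step 4: the case $\delta_0=N^{-1/2}$.} Let $b,b'\in\cB$. By \eqref{eq:excess}, the excess risks of any classifier under the pairs $(b,b')$ and $(b',b)$ add up to $\frac12\|p_b-p_{b'}\|_1$. The two corresponding laws of $\mathcal D_N$ have divergence at most $C_4N\|b-b'\|^2$. The Bretagnolle--Huber inequality gives
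\begin{equation*}
\eps\ge\cE_N\ge\frac18\|p_b-p_{b'}\|_1\,e^{-C_4N\|b-b'\|^2}.
\end{equation*}
With \eqref{eq:tv}, it follows that $\|b-b'\|\le C\Lambda\eps\,e^{C_4N\|b-b'\|^2}$. This bound is trivial when $\|b-b'\|<\eps$, so it holds for all $b,b'\in\cB$. Taking $b'=\widehat b$, we obtain
\begin{equation*}
\E\|\widehat b-b\|^2\le C\Lambda^2\eps^2\;\E\,e^{2C_4N\|\widehat b-b\|^2}.
\end{equation*}
If $\kappa$ also satisfies $c_3\kappa\ge2C_4+1$, then \eqref{eq:tail} bounds the last expectation by a constant.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:scalar}}]
Here $G=1$. Note that $\cE_N\le1/2$. Letting $\eps$ decrease to $\cE_N$ in Lemma~\ref{lm:pilot} gives $\cM_{\kappa N}\le C\cE_N$. The middle inequality is \eqref{eq:plugin}.

For the last one, take any drift estimator and replace it by an almost nearest point $\widehat b$ of a countable dense subset of $\cB$. This at most doubles its error, up to an arbitrarily small term. By Lemma~\ref{lm:metric}, $\|p_{\widehat b}-p_b\|_1\le C\|\widehat b-b\|$. Hence $\cT_N\le C\cM_N$.
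\end{proof}

\subsection{Proof of Theorem~\ref{thm:dim}}

\subsubsection*{Upper bound}

\begin{proof}
We may assume that $N=\Ncl(\eps)$ is finite. For $d\ge3$, apply Theorem~\ref{thm:sde} with $m=\lceil C\ell_d(\eps)\rceil$.

Let $d\le2$ and fix a prior $\pi$, viewed as a measure on $\cB$. From the first $\kappa N$ paths, form the posterior $\bar\pi$ and the estimator $\widehat b$ of Lemma~\ref{lm:pilot}. Conditionally on these paths, apply \eqref{eq:local} to $\bar\pi$, with $p^\circ=p_{\widehat b}$ and $\lambda=e^{-1/6}$. Lemma~\ref{lm:metric} and Jensen's inequality give
\begin{align*}
V_{(\kappa+m)N}(\pi)=\E V_{mN}(\bar\pi)&\le16\eps+Ce^{-m/12}\Big(\E\int\|\widehat b-b\|^2\,\bar\pi(db)\Big)^{1/2}\\
&\le16\eps+Ce^{-m/12}G(\eps)^{9/2}\eps .
\end{align*}
This is at most $19\eps$ for some $m\le C\ell_d(\eps)$ that does not depend on $\pi$. Lemma~\ref{lm:minimax} completes the proof of (i).
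\end{proof}

\subsubsection*{Lower bound}

We need a classical hitting estimate, whose short proof is recalled in the appendix.

\begin{lemme}\label{lm:hit}
Let $d\ge2$ and $0<2r\le s\le1$. Consider a Brownian motion started at distance at least $s$ from the centre of a closed ball of radius $r$. It visits the ball during $[0,1]$ with probability at most $CG(s)/G(r)$.
\end{lemme}

\begin{proof}[Proof of (ii)]
For small $r>0$, put
\begin{equation*}
G_r=G(r),\qquad J=\lfloor G_r^{1/(2d)}\rfloor,\qquad\nu=r^{d+2},\qquad\eta=\sqrt{\nu/G_r}.
\end{equation*}
As $r\to0$, we have $J\to\infty$ and $rJ\to0$. Let $e_1$ be the first coordinate vector. For $j=1,\dots,J$, define
\begin{equation*}
x_j=\Big(\frac14+\frac j{2J}\Big)e_1,\qquad f_j(x)=(r-|x-x_j|)_+\,e_1,
\end{equation*}
and let $\cB=\{f_1,\dots,f_J\}$. These drifts are $1$-Lipschitz. For small $r$, their supports $K_j$ are balls contained in $\{1/8\le|x|\le1\}$, at mutual distance at least $1/(4J)$. We may apply Lemma~\ref{lm:metric} with $L=1$ and $\psi=0$, and $\mu=\Q$ is the Wiener measure.

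\emph{Step 1: estimation.} For $j\ne k$, we have $\|f_j-f_k\|^2\asymp\|f_j\|^2\asymp\nu$. Since $G$ is nonincreasing,
\begin{equation*}
w(f_j-f_k)\le2r^2\int_{|y|\le r}G(|y|)\,dy\le C\nu G_r .
\end{equation*}
By Lemma~\ref{lm:metric}, the densities are $c\eta$-separated in $L^1$, and their divergences are at most $C\nu$. For small $r$, Fano's inequality gives
\begin{equation}\label{eq:estlow}
\cT_n>c_5\eta\qquad\text{for all }n\le c\,\nu^{-1}\log J .
\end{equation}

\emph{Step 2: visits to two balls are negligible.} Let $H_j$ be the event that the path visits $K_j$. Let $O_j$ be the event that it visits $K_j$ and another ball. By Lemma~\ref{lm:hit}, $\Q(H_j)\le C/G_r$. The strong Markov property at the first visit to $K_j\cup K_k$ gives
\begin{equation*}
\Q(H_j\cap H_k)\le C\,G\big(1/(4J)\big)\,G_r^{-2}\le CJ^{d-1}G_r^{-2}.
\end{equation*}
Thus $\Q(O_j)\le CJ^dG_r^{-2}\le CG_r^{-3/2}$. Now $p_{f_j}=1$ almost surely outside $H_j$, and $\int(p_{f_j}-1)^2d\mu\le C\nu$. The Cauchy--Schwarz inequality gives
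\begin{equation}\label{eq:overlap}
\|p_{f_j}-1\|_1\le C\eta,\qquad\int_{O_j}|p_{f_j}-1|\,d\mu\le C\eta\,G_r^{-1/4}.
\end{equation}

\emph{Step 3: classification.} Let $T_j=\int_0^1\langle f_j(X_t),dX_t\rangle$. Sum $T_j$ over the training paths of class $1$, subtract its sum over those of class $0$, and let $\widehat s_j$ be the sign of the result. Define $\widehat g(X)=1$ if $X$ visits exactly one ball $K_j$ and $\widehat s_j\,(p_{f_j}(X)-1)>0$. Otherwise set $\widehat g(X)=0$.

Let the drifts of the two classes be $f_{j_0}$ and $f_{j_1}$. We may assume $j_0\ne j_1$, since otherwise the excess risk is zero. Under $\P_{f_k}$,
\begin{equation*}
T_j=\int_0^1\langle f_j(X_t),dW_t\rangle+\one_{j=k}\int_0^1|f_j(X_t)|^2\,dt,
\end{equation*}
and the last integral is at most $1$. By Lemma~\ref{lm:metric}, $T_j$ has second moment at most $C\nu$. Its mean is at least $c\nu$ if $j=k$, and zero otherwise. By Chebyshev's inequality, the event $\{\widehat s_{j_1}=1,\ \widehat s_{j_0}=-1\}$ fails with probability at most $C/(N\nu)$.

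On this event, the integrand of \eqref{eq:excess} vanishes for almost every path that visits at most one ball. Indeed, the difference $p_{f_{j_1}}-p_{f_{j_0}}$ equals $p_{f_{j_1}}-1$ if that ball is $K_{j_1}$. It equals $1-p_{f_{j_0}}$ if the ball is $K_{j_0}$, and zero in all other cases. By \eqref{eq:overlap}, the remaining paths contribute at most $C\eta G_r^{-1/4}$. When the event fails, the excess risk is at most $C\eta$. Therefore
\begin{equation}\label{eq:clup}
\cE_N\le C\eta\Big(\frac1{N\nu}+G_r^{-1/4}\Big).
\end{equation}

\emph{Step 4: conclusion.} The quantity $\eta$ is continuous and increasing in $r$, and tends to $0$ with $r$. For small $\eps$, choose $r$ such that $c_5\eta=A\eps$. Then \eqref{eq:clup} gives $\Ncl(\eps)\le CA/\nu$, while \eqref{eq:estlow} gives $\Nest(A\eps)\ge c\,\nu^{-1}\log J$. Finally, $\log(1/r)\asymp\log(1/\eps)$, so $\log J\asymp\log G_r\asymp\ell_d(\eps)$.
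\end{proof}

Two remarks made in Section~\ref{sec:results} follow from this construction. First, $(p-2)_+\le(p-1)^2$ gives $\omega(2)\le C\nu=o(\eps)$. Taking $d\ge3$ shows that the factor $\log(1/\eps)$ in Theorem~\ref{thm:general} is needed even when $B=2$. Second, $\cE_N\le C\eta$ for all $N$, whereas Fano's inequality gives $\cM_n\ge c\sqrt\nu=c\eta\sqrt{G_r}$ in the range of \eqref{eq:estlow}. So the first inequality of Theorem~\ref{thm:scalar} fails for $d\ge2$.

\section*{Appendix}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:minimax}}]
We use Theorem~3.1 of \cite{zitkovic2010}, which says the following. Let $\mathcal K$ be a convex set of nonnegative random variables that is closed and bounded in probability. Then every family of closed convex subsets of $\mathcal K$ with the finite intersection property has a nonempty intersection.

On $(\cX^n\times\cX,\mu^{\otimes(n+1)})$, let $\mathcal K$ be the set of functions $\widehat p\ge0$ such that $\int\widehat p(\mathbf x,x)\,\mu(dx)\le1$ for almost every $\mathbf x\in\cX^n$. This set is convex and bounded in probability, and it is closed by Fatou's lemma. For $p\in\cP$, the risk
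\begin{equation*}
R_p(\widehat p)=\iint|\widehat p(\mathbf x,x)-p(x)|\,p^{\otimes n}(\mathbf x)\,\mu^{\otimes n}(d\mathbf x)\,\mu(dx)
\end{equation*}
is convex and at most $2$ on $\mathcal K$. It is lower semicontinuous, again by Fatou's lemma.

Fix $\tau>\sup_\pi V_n(\pi)$. The sets $\mathcal K_p=\{\widehat p\in\mathcal K:R_p(\widehat p)\le\tau\}$ are closed and convex. Suppose that $\bigcap_{p\in S}\mathcal K_p$ is empty for some finite $S\subset\cP$. Then the convex set
\begin{equation*}
\big\{u\in\R^S:\ \text{some }\widehat p\in\mathcal K\text{ satisfies }R_p(\widehat p)\le u_p\text{ for all }p\in S\big\}
\end{equation*}
is disjoint from $(-\infty,\tau)^S$. A separating hyperplane provides a prior $\pi$ on $S$ such that $\int R_p(\widehat p)\,\pi(dp)\ge\tau$ for all $\widehat p\in\mathcal K$. But the posterior mean belongs to $\mathcal K$, and by Jensen's inequality its average risk is at most $V_n(\pi)<\tau$. This contradiction proves the finite intersection property. Any element of $\bigcap_{p\in\cP}\mathcal K_p$ then shows that $\cT_n\le\tau$.
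\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:metric}}]
We use the following bounds from \citet[Theorem~1.2]{menozzi2021}. Let $\sigma$ satisfy Assumption~\ref{ass:sigma}. Let the measurable drift $f$ satisfy $|f(0)|\le L'$ and $|f(x)-f(y)|\le L'\max(1,|x-y|)$. Then the transition density satisfies, for $0<t\le1$,
\begin{equation*}
C^{-1}t^{-d/2}e^{-C|\vartheta_t(x)-y|^2/t}\le\Gamma(t,x,y)\le Ct^{-d/2}e^{-|\vartheta_t(x)-y|^2/(Ct)} .
\end{equation*}
Here $\vartheta$ is the flow of $f$ mollified at unit scale, and $C$ depends only on $d,L,L'$.

For $k\in[0,4]$, these bounds apply to $f=b'+k(b-b')$, with $L'$ depending only on $L$. Write $\E^{(k)}$ for the corresponding expectation. For $x\in K$ we have $|\vartheta_t(x)-x|\le Ct$, so $\vartheta_t(x)$ may be replaced by $x$. Integrating in $t$ gives
\begin{equation*}
\int_0^1\Gamma(t,x,y)\,dt\asymp G(|x-y|),\qquad x,y\in K .
\end{equation*}
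With $x=0$, this is the first claim of the lemma.

Set $u_t=\sigma^{-1}(b-b')(X_t)$, $A_t=\int_0^t|u_s|^2ds$ and $w=w(b-b')$. Let $(\cF_t)$ be the filtration of the path. We have $A_1\le C$, and
\begin{equation}\label{eq:occupation}
\E^{(k)}A_1\asymp\delta^2,\qquad\E^{(k)}[A_1-A_s\mid\cF_s]\le Cw .
\end{equation}
The second bound uses the strong Markov property at the first visit to $K$ after time $s$.

We work under $\P_{b'}$, with expectation $\E^{(0)}$. The density process of the law with drift $b'+k(b-b')$ is
\begin{equation*}
Z_t^{(k)}=\exp\Big(k\int_0^t\langle u_s,dW_s\rangle-\frac{k^2}2A_t\Big).
\end{equation*}
Put $Z=Z^{(1)}$, so that $Z_1=p_b/p_{b'}$. Its powers satisfy
\begin{equation}\label{eq:power}
(Z_t)^k=Z_t^{(k)}e^{k(k-1)A_t/2}\asymp Z_t^{(k)} .
\end{equation}
By It\^o's isometry, \eqref{eq:power} and \eqref{eq:occupation},
\begin{equation}\label{eq:second}
\chi^2(p_b,p_{b'})=\E^{(0)}(Z_1-1)^2=\E^{(0)}\int_0^1Z_t^2\,dA_t\asymp\E^{(2)}A_1\asymp\delta^2 .
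\end{equation}
Both $\mathrm{KL}(\P_b,\P_{b'})$ and $\|p_b-p_{b'}\|_1^2$ are at most $\chi^2(p_b,p_{b'})$. Taking $k=1/2$ in \eqref{eq:power} and using $A_1\le C$, we get
\begin{equation*}
\int\sqrt{p_bp_{b'}}\,d\mu=\E^{(1/2)}e^{-A_1/8}\le1-c\,\E^{(1/2)}A_1\le e^{-c_1\delta^2}.
\end{equation*}

It remains to bound the $L^1$ distance from below. Equations \eqref{eq:power} and \eqref{eq:occupation} give
\begin{equation*}
\E^{(0)}\Big[\int_s^1Z_t^2\,dA_t\,\Big|\,\cF_s\Big]\le CZ_s^2\,\E^{(2)}[A_1-A_s\mid\cF_s]\le CwZ_s^2 .
\end{equation*}
By the Burkholder--Davis--Gundy inequality,
\begin{align*}
\E^{(0)}(Z_1-1)^4&\le C\,\E^{(0)}\int_0^1Z_s^2\Big(\int_s^1Z_t^2\,dA_t\Big)dA_s\\
&\le Cw\,\E^{(0)}\int_0^1Z_s^4\,dA_s\le Cw\,\E^{(4)}A_1\le Cw\delta^2 .
\end{align*}
H\"older's inequality and \eqref{eq:second} now yield
\begin{equation*}
\|p_b-p_{b'}\|_1=\E^{(0)}|Z_1-1|\ge\frac{\big(\E^{(0)}(Z_1-1)^2\big)^{3/2}}{\big(\E^{(0)}(Z_1-1)^4\big)^{1/2}}\ge\frac{c\,\delta^2}{\sqrt w}.
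\end{equation*}
If $d=1$, then $w=\delta^2$. If $d=2$, split the integral defining $w$ at $|x-y|=\delta$. Since $|b-b'|\le2L$ and $\int|b-b'|^2dy\le\delta^2$,
\begin{equation*}
w\le4L^2\int_{|y|\le\delta}G(|y|)\,dy+\delta^2G(\delta)\le C\delta^2G(\delta).
\end{equation*}
This proves the last claim.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:hit}}]
The starting point is at distance at least $s/2$ from the ball. Integrating the Gaussian kernel shows that the expected time spent in the ball during $[0,2]$ is at most $Cr^dG(s)$. From any point of the ball, the expected time spent in it during $[0,1]$ is at least
\begin{equation*}
c\,r^d\int_{r^2}^1t^{-d/2}\,dt\ge c\,r^dG(r).
\end{equation*}
By the strong Markov property, the first expectation is at least $cr^dG(r)$ times the probability of a visit during $[0,1]$.
\end{proof}

\end{document}
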